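# An Exact Bound on the Gap between Principal Component Analysis and Wright's Inbreeding Coefficient for Two Groups

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inbreeding Coefficient, Principal Component Analysis, Separation Condition, Maximal Correlation, Admixture

## Abstract

François and Gain showed that the leading eigenvalues of a principal component analysis (PCA) approximate the average of Wright's $F_{ST}$ over loci, provided that the population labels satisfy a separation condition and a random matrix hypothesis. We determine what remains without these assumptions when the labels are chosen optimally. For any biallelic genotype matrix, let $\lambda_1$ be the proportion of variance on the first axis of scaled PCA, and let $F$ be the largest average $F_{ST}$ between two groups of individuals. We prove that

$$F\le\lambda_1\le F\left(1+\tfrac12\log\tfrac1F\right).$$

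Every pair in this region is a limit of two-way admixture models, so neither bound can be improved. The logarithmic term is half of that given by Peyre's optimal inequality for general pairs of random variables. In large samples the gap can approach $1/(2e)\approx18.4\%$ of the total variance, although the separation condition holds and the scree plot has a single outlier. For $K$ groups, when the first $K-1$ axes explain a proportion $\Lambda$, we show that the worst-case value of the best $F_{ST}$ is $(\Lambda/K)\log(1+K/\log(e/\Lambda))$, up to absolute constants.

## Author's summary

PCA eigenvalues are often read as measures of differentiation between populations. This study asks how much differentiation an eigenvalue guarantees. For two groups we give the exact worst-case answer, and show that cutting the first axis at a suitable point always achieves it. For more groups we find its order of magnitude. The worst cases have the same scree plots as discrete population models.

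## Introduction

Wright's coefficient $F_{ST}$ describes a sample that has been divided into populations [1, 2], whereas PCA needs no such division. Links between the two have been obtained from random matrix theory (RMT) [3, 4], from genealogies [5] and from between-group PCA [6]. François and Gain [7] identified the average $F_{ST}$ of $K$ populations with the normalized squared norm of a between-population matrix. They approximated it by the first $K-1$ PCA eigenvalues, with an error $O(K/L)$ for $L$ loci. The approximation assumes that the between-population eigenvalues exceed the residual ones (separation), and that the residual eigenvalues have the size predicted by RMT.

Incorrect labels make this approximation fail, as illustrated in Ref. [7]. To find the limits of the theory, one should therefore compare PCA with the best possible labels. The eigenvalues always bound $F_{ST}$ from above, as in the spectral relaxation of $K$-means [8]. The difficult direction is the lower bound on $F_{ST}$.

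The closest results compare the maximal correlation $\rho$ of two random variables with the largest correlation $\tau$ between two events, one determined by each variable. A bound of order $\tau\log(e/\tau)$ was proved in Refs. [9, 10], and this order is optimal [11]. Graph versions are known as converses to the expander mixing lemma [12, 13]. Peyre [14] obtained the optimal inequality $\rho\le\tau(1+\log(1/\tau))$. When one variable is binary, Bradley and Bryc [9, Theorem 4.3 and Example 4.4] obtained the optimal inequality $\rho^2\le\tau^2(1+\log(1/\tau))$.

In the notation of the abstract, Peyre's theorem gives $\lambda_1\le F(1+\log(1/F))$. The Bradley–Bryc theorem gives the coefficient $1/2$, but for a single column of individual allele frequencies. Averaging it over loci is uninformative, because each locus would choose its own groups, and a binary locus separates its carriers from the others with $F_{ST}=1$. In related directions, Bolla [15] bounded higher singular values by a multiway discrepancy, and Drach et al. [16] bounded quantized maximal correlations from above.

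Our main result is that the Bradley–Bryc curve holds for every genotype matrix, with one division of the sample common to all loci. There is no assumption on rank, allele frequencies or linkage. We deduce sharp limits on what the separation condition can certify, and then solve the problem for $K$ groups up to absolute constants.

## Results and Discussion

**Labellings and eigenvalues.** Let $\mathbf X=(x_{i\ell})$ be an $n\times L$ genotype matrix whose column means $P_\ell$ lie in $(0,1)$. The entries are binary in Ref. [7] and in all our examples. Our inequalities allow any entries in $[0,1]$, such as halved diploid genotypes. The scaled matrix $\mathbf Z^{\rm sc}$ has columns

$$z_\ell=(x_\ell-P_\ell)/\sqrt{P_\ell(1-P_\ell)}.$$

We write $\mathbb E$ for the average over loci and $\langle f,g\rangle=n^{-1}\sum_if_ig_i$, so that $\|z_\ell\|\le1$. Logarithms are natural. The operator

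$$Gf=\mathbb E[\langle f,z\rangle z]$$

has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, completed by zeros, and we assume $\lambda_1>0$. For binary data they are the proportions of variance of scaled PCA.

A *labelling* $\mathcal P$ is a partition of the individuals. Let $\Pi$ denote averaging within its groups. If the groups have sizes $n_k$ and allele frequencies $p_k$, its average inbreeding coefficient is

$$F(\mathcal P)=\mathbb E\left[\frac{\sum_k(n_k/n)(p_k-P)^2}{P(1-P)}\right]=\mathbb E\|\Pi z\|^2=\sum_{S\in\mathcal P}\frac{\langle1_S,G1_S\rangle}{\|1_S\|^2}.\tag{1}$$

This is the quantity $\mathbb E[F_{ST}]$ of Ref. [7]. Let $F_K^*$ be its maximum over labellings with at most $K$ groups. Since $G1=0$, Ky Fan's maximum principle gives $F_K^*\le\lambda_1+\dots+\lambda_{K-1}$.

**An exact inequality for two groups.** A *split* of a vector $f$ is a labelling into two nonempty groups $\{f>t\}$ and $\{f\le t\}$. Define

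$$\Phi(F)=F\left(1+\tfrac12\log\tfrac1F\right),\qquad\Phi(0)=0.$$

This function is increasing and concave on $[0,1]$. For a leading eigenvector $f$ of $G$, set

$$\kappa=\frac{(\mathbb E|\langle f,z\rangle|)^2}{\mathbb E\langle f,z\rangle^2}\in(0,1].$$

This ratio measures the effective fraction of loci that load on the first axis.

**Theorem 1.** *For any genotype matrix, let $f$ be a leading eigenvector of $G$, and let $F$ be the largest value of $F(\mathcal P)$ among the splits of $f$. Then*

$$\lambda_1\le F\left(1+\tfrac12\log\frac\kappa F\right).\tag{2}$$

*In particular, $F_2^*\le\lambda_1\le\Phi(F_2^*)$.*

A labelling with $F(\mathcal P)\ge\Phi^{-1}(\lambda_1)$ is thus found by examining at most $n-1$ thresholds. The proof, given in *Methods*, allows any probability weights on the loci. Weights proportional to $P_\ell(1-P_\ell)$ give the same inequality for the proportion of variance in unscaled PCA of binary data, with $F_{ST}$ computed as a ratio of averages.

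For comparison with Ref. [14], let $G(i,j)=\mathbb E[z_iz_j]$. The kernel

$$1+G(i,j)=\mathbb E\left[\frac{x_ix_j}{P}+\frac{(1-x_i)(1-x_j)}{1-P}\right]$$

is a joint density for a pair of individuals. This pair has $\rho=\lambda_1$ and, by the Cauchy–Schwarz inequality, $\tau=F_2^*$. Theorem 1 halves the gap allowed by Peyre's bound at every value of $F_2^*$ (Table 1).

Positive semidefiniteness alone does not give this improvement. Consider the walk on a cycle of ten vertices that stays in place with probability $1/2$. Its kernel is positive semidefinite and has $\tau=0.8$, yet $\rho=\cos^2(\pi/10)>0.9>\Phi(0.8)$.

**Extremal admixture models.** Fix $0<F\le\kappa_0\le1$, put $F_0=F/\kappa_0$, and let

$$\Psi(t)=\min\left\{t,\ 1-t,\ \sqrt{F_0\,t(1-t)}\right\},\qquad g_i=n\left[\Psi\left(\tfrac in\right)-\Psi\left(\tfrac{i-1}n\right)\right].\tag{3}$$

Individual $i$ draws a proportion $(1+g_i)/2$ of its ancestry from the first of two sources. At $\lfloor\kappa_0L\rfloor$ loci, the allele frequencies in the sources are $1$ and $0$. At the other loci, both are $1/2$. Genotypes are sampled independently.

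The profile $\Psi'$ is an equality case of the single-column inequality. The existence of such cases is due to Bradley and Bryc [9]. Theorem 1 shows that no multilocus arrangement is worse.

**Theorem 2.** *In this model, let $n\to\infty$ with $L/n$ tending to a positive constant. Then, in probability,*

$$F_2^*\to F,\qquad\kappa\to\kappa_0,\qquad\lambda_1\to F\left(1+\tfrac12\log\frac{\kappa_0}F\right),\qquad\lambda_2=O(1/n).$$

*Consequently, the closure of the set of pairs $(F_2^*,\lambda_1)$ of binary genotype matrices is exactly*

$$\{(F,\lambda):0\le F\le1,\ F\le\lambda\le\Phi(F)\}.$$

**What the separation condition certifies.** For a labelling with two groups, let $\varrho(\mathcal P)$ be the leading eigenvalue of the residual operator $(I-\Pi)G(I-\Pi)$. The separation condition of Ref. [7], in its scaled form, reads $F(\mathcal P)>\varrho(\mathcal P)$.

**Corollary.**

*(a) Every genotype matrix satisfies $\lambda_1-F_2^*\le1/(2e)$. The constant is optimal, even for sequences of binary matrices with $\lambda_2=O(1/n)$ whose best two-group labelling satisfies the separation condition.*

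*(b) If $\lambda_1-3\lambda_2>2/e^2$, some split of the first axis satisfies the separation condition. The constant $2/e^2$ is optimal: for each $\lambda\in(0,2/e^2)$, there are binary matrices with $\lambda_1\to\lambda$ and $\lambda_2=O(1/n)$ for which no two-group labelling satisfies it.*

Part (a) does not contradict Ref. [7], because the residual matrix of the example violates the RMT hypothesis. It shows that this hypothesis cannot be replaced by the same bound on $\lambda_2$, which is what a scree plot displays. Part (b) shows that a single dominant axis explaining more than about 27.1% of the variance always yields separated groups, even when it describes a cline.

**Brief example.** Take $F=5\%$ and $\kappa_0=1$. Each source contributes 4.76% of the sample as unadmixed individuals, and the others form a cline. In the limit, the first axis explains 12.49% of the variance and every other axis explains a vanishing share. Nevertheless, no division into two groups has an average $F_{ST}$ above 5%. Every such division leaves a residual eigenvalue of at least $12.49\%-5\%=7.49\%$.

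**More than two groups.** For $K\ge2$ and $0<\Lambda\le1$, define

$$B(K,\Lambda)=\frac\Lambda K\log\left(1+\frac K{\log(e/\Lambda)}\right).$$

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) For every genotype matrix and every $K\ge2$, we have $F_K^*\ge c_1B(K,\lambda_1+\dots+\lambda_{K-1})$.*

*(b) For every fixed $K\ge2$ and $\Lambda\in(0,1]$, there is a sequence of binary matrices, with $n\to\infty$, such that $\lambda_k\to\Lambda/(K-1)$ for $k<K$, $\lambda_K=O(1/n)$, and $\limsup F_K^*\le c_2B(K,\Lambda)$.*

The worst ratio of the eigenvalue sum to the best $F_{ST}$ is therefore of order $\log(e/\Lambda)$ when $K\le\log(e/\Lambda)$. For fixed $\Lambda$ and large $K$, it is of order $K/\log K$.

**Conclusions.** Without assumptions on the residual matrix, the first PCA eigenvalue confines the best two-group $F_{ST}$ to the interval $[\Phi^{-1}(\lambda_1),\lambda_1]$, and both endpoints are approached in large samples. Optimal labels, separation and a clear elbow do not jointly force the gap to vanish. This supports the recommendation of Ref. [7] to examine the residual spectrum itself. Our examples are worst cases and are not proposed as typical data. For $K>2$, we have not determined the exact curve, and the constants in Theorem 3 are far apart.

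## Methods

**An inequality for one locus.** For a set $S$ containing a proportion $t\in(0,1)$ of the sample, let $e_S=(1_S-t)/\sqrt{t(1-t)}$. By (1), the labelling $\{S,S^c\}$ has coefficient $\mathbb E\langle z,e_S\rangle^2$. We represent a split by its upper set $S$. Define

$$M(A)=\begin{cases}2A-A^2/2,&0\le A\le1,\\ 3/2+\log A,&A\ge1.\end{cases}$$

This function is increasing, concave and continuously differentiable. The main step is to construct one measure on splits that works for all loci.

**Lemma 1.** *Let $f\neq0$ have mean zero, and let $h$ be the maximum of $\langle f,e_S\rangle$ over its splits. There is a nonnegative measure $\nu$ on these splits, of total mass $\|f\|^2-h^2/2$, such that every scaled column $z$ and every $c>0$ satisfy*

$$2c|\langle f,z\rangle|-c^2\int\langle z,e_S\rangle^2\,d\nu(S)\le M(hc).\tag{4}$$

*Proof.* Exchanging alleles replaces $z$ by $-z$, so we may drop the absolute value.

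*Step 1: logit coordinates.* Order the individuals so that $f$ is nonincreasing, and identify individual $i$ with the interval $((i-1)/n,i/n]$. For $s=\log(t/(1-t))$, put

$$e_s=(1_{(0,t]}-t)/\sqrt{t(1-t)}\in L^2(0,1).$$

A column with mean $P$ satisfies $\int_0^tx\le\min(t,P)$. With $a=\log(P/(1-P))$, we obtain

$$\langle e_s,e_{s'}\rangle=e^{-|s-s'|/2},\qquad\langle z,e_s\rangle\le e^{-|s-a|/2}.\tag{5}$$

The first identity is the classical Ornstein–Uhlenbeck covariance of the standardized Brownian bridge.

Since $f=\sum_{j<n}(f_j-f_{j+1})(1_{(0,j/n]}-j/n)$, we have $f=\int e_s\,d\mu(s)$ for a positive atomic measure $\mu$ whose atoms are the splits of $f$. The function

$$\psi(s)=\langle f,e_s\rangle=\int e^{-|s-s'|/2}\,d\mu(s')$$

is convex between consecutive atoms and decays beyond the extreme ones. Its maximum over $\mathbb R$ is therefore $h$, attained at an atom $s_0$.

*Step 2: construction of $\nu$.* Let $A_+$ and $A_-$ be the contributions to $\psi(s_0)$ of the atoms strictly to the right and strictly to the left of $s_0$. The right derivative of $\psi$ at $s_0$ equals $A_+-h/2$, so $A_+\le h/2$. Likewise $A_-\le h/2$. By sharing the atom at $s_0$, we can write $\mu=\mu_++\mu_-$, with $\mu_+$ on $[s_0,\infty)$, $\mu_-$ on $(-\infty,s_0]$, and

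$$\int2e^{-|s-s_0|/2}\,d\mu_\pm(s)=h.$$

Represent each measure $2e^{-|s-s_0|/2}d\mu_\pm$ as the image of Lebesgue measure on $(0,h)$ under a step function $s_\pm(w)$. Order its values so that $r_\pm(w)=e^{|s_\pm(w)-s_0|/2}\ge1$ is nonincreasing. Then

$$f=\frac12\sum_\pm\int_0^hr_\pm(w)\,e_{s_\pm(w)}\,dw.\tag{6}$$

By (5), two integrands with weights $r,r'$ have inner product $\min(r,r')^2$ if their signs agree, and $1$ otherwise. Hence

$$\|f\|^2=\frac{h^2}2+\frac12\sum_\pm\int_0^hw\,r_\pm(w)^2\,dw.$$

Let $\nu$ be the sum of the images of $\frac12w\,r_\pm(w)^2dw$ under $s_\pm$. It has the required mass and does not depend on $z$.

*Step 3: a constraint on the weights.* Let $r$ be either $r_+$ or $r_-$, and let $R\ge1$. By (5) and (6), the inequality $\psi(s_0\pm2\log R)\le h$ reads

$$h+\int_0^h\min(r(u),R)^2\,du\le2hR.$$

Take $R=r(w)$ and use the monotonicity of $r$. For every $w\in(0,h)$, this gives

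$$\int_w^hr(u)^2du\le2h\,r(w)-w\,r(w)^2-h\le\frac{h^2}w-h=\int_w^h\frac{h^2}{u^2}\,du.\tag{7}$$

*Step 4: proof of (4).* Suppose that $a\ge s_0$. The other case is identical with the signs exchanged. Put

$$R=e^{(a-s_0)/2},\qquad b=c/R,\qquad Y_\pm(w)=c\,r_\pm(w)\langle z,e_{s_\pm(w)}\rangle.$$

The left side of (4), without the absolute value, equals

$$\frac12\sum_\pm\int_0^h(2Y_\pm-wY_\pm^2)\,dw,$$

and (5) gives $Y_-\le b$ and $Y_+\le b\min(r_+,R)^2$. For $C>0$, define

$$T(w,C)=\max_{Y\le C}(2Y-wY^2)=C\,M'(wC).$$

This function is concave in $C$, with derivative $2(1-wC)_+$. We bound three integrals.

The integral for $Y_-$ is at most $\int_0^hT(w,b)\,dw=M(hb)$.

The integral for $Y_+$ over $(0,h/R)$ is at most $\int_0^{h/R}T(w,cR)\,dw=M(hc)$.

On $(h/R,h)$, concavity gives

$$2Y_+-wY_+^2\le T(w,br_+^2)\le T\left(w,\frac{bh^2}{w^2}\right)+2b\left(1-\frac{bh^2}w\right)_+\left(r_+^2-\frac{h^2}{w^2}\right).$$

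The factor $(1-bh^2/w)_+$ is nonnegative and nondecreasing. On this interval it is therefore a positive mixture of indicators of intervals $(u,h)$. By (7), the last term has a nonpositive integral. The first term integrates to

$$\int_{h/R}^h\frac{bh^2}{w^2}M'\left(\frac{bh^2}w\right)dw=M(hc)-M(hb).$$

The three bounds add up to $2M(hc)$, which proves (4). ∎

**Proof of Theorem 1.** The vector $f$ is a combination of the vectors $e_S$ of its splits, and $Gf\ne0$. Hence $0<F\le\lambda_1$. Normalize $f$ so that $\|f\|^2=N$, where $N=\lambda_1/F\ge1$. For each split, the spectral decomposition of $G$ gives

$$\lambda_1\langle f,e_S\rangle^2/N\le\langle e_S,Ge_S\rangle\le F,$$

so $h\le1$.

Let $\theta_\ell=|\langle f,z_\ell\rangle|/N$. Then $\mathbb E\theta^2=F$. Set $\bar c=\mathbb E\theta/F=\sqrt{\kappa/F}$. Taking norms in $\lambda_1f=\mathbb E[\langle f,z\rangle z]$ gives $\lambda_1\sqrt N\le N\,\mathbb E\theta$, so $\bar c\ge\sqrt N\ge1$.

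At each locus with $\theta_\ell>0$, apply Lemma 1 with $c=1/\theta_\ell$ and multiply by $\theta_\ell^2$:

$$2N\theta_\ell^2\le\int\langle z_\ell,e_S\rangle^2d\nu(S)+\theta_\ell^2M(h/\theta_\ell).$$

This also holds when $\theta_\ell=0$, with the last term set to zero. Average over loci, and apply Jensen's inequality to $M$ with weights proportional to $\theta_\ell^2$. We obtain

$$2NF\le F(N-h^2/2)+F\,M(h\bar c),$$

that is, $N\le M(h\bar c)-h^2/2$. The right side is nondecreasing for $h\in[0,1]$, because its derivative is

$$\bar cM'(h\bar c)-h\ge\bar cM'(\bar c)-h=1-h.$$

Thus $N\le M(\bar c)-1/2=1+\log\bar c$, which is (2). The last assertion follows from $\kappa\le1$ and $F\le F_2^*$. ∎

**Sampling binary genotypes.** We use the following standard estimate [17, Theorem 4.4.5]. If an $n\times L$ matrix has independent centered entries bounded by $2$, its operator norm is at most $C(\sqrt n+\sqrt L+u)$ with probability at least $1-2e^{-u^2}$, where $C$ is absolute.

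**Lemma 2.** *Fix $K$, and let $L/n$ tend to a positive constant. Let $\mathbf H\in[-1,1]^{n\times L}$ have zero column sums, and draw independent Bernoulli genotypes with means $(1+H_{i\ell})/2$. With probability tending to one, $\|\mathbf Z^{\rm sc}-\mathbf H\|_{\rm op}=O(\sqrt n)$. On this event, replacing $\mathbf Z^{\rm sc}$ by $\mathbf H$ changes every $\sqrt{\lambda_k}$, and every $\sqrt{F(\mathcal P)}$ with at most $K$ groups, by $O(n^{-1/2})$ uniformly.*

*Proof.* Let $W_{i\ell}=2x_{i\ell}-1-H_{i\ell}$, and let $\mathbf W^\circ$ be its column-centered version. Then

$$\mathbf Z^{\rm sc}=(\mathbf H+\mathbf W^\circ)\mathbf D,\qquad\mathbf D=\operatorname{diag}\big((4P_\ell(1-P_\ell))^{-1/2}\big).$$

With probability tending to one, the estimate above gives $\|\mathbf W^\circ\|_{\rm op}=O(\sqrt n)$, and Hoeffding's inequality gives $\max_\ell|P_\ell-1/2|\le\sqrt{\log n/n}$. Hence $\|\mathbf D-I\|_{\rm op}=O(\log n/n)$. As $\|\mathbf H\|_{\rm op}\le\sqrt{nL}$, the first claim follows.

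The numbers $\sqrt{\lambda_k}$ are the singular values of $\mathbf Z^{\rm sc}/\sqrt{nL}$, so Weyl's inequality applies. Finally, $\sqrt{F(\mathcal P)}$ is the Frobenius norm of $\Pi\mathbf Z^{\rm sc}/\sqrt{nL}$, and $\Pi$ has rank at most $K$. ∎

**Proof of Theorem 2.** The function $\Psi$ in (3) is concave, symmetric about $1/2$ and $1$-Lipschitz, and it vanishes at $0$ and $1$. Thus $g$ is nonincreasing, centered and bounded by $1$. Lemma 2 applies with $\mathbf H=gv^T$, where $v$ is the indicator of the loci that differ between the sources.

Let $\delta=F_0/(1+F_0)$. The square root is the minimum in (3) exactly on $[\delta,1-\delta]$. Therefore

$$\|g\|^2\to\int_0^1\Psi'(t)^2dt=2\delta+F_0\int_\delta^{1-\delta}\left(\frac1{4t(1-t)}-1\right)dt=F_0+\frac{F_0}2\log\frac1{F_0}.$$

Since $\mathbf H$ has rank one, $\lambda_1\to\kappa_0\Phi(F_0)$ and $\lambda_2=O(1/n)$.

Among sets of proportion $t=j/n$, the maximum of $|\langle g,1_S\rangle|$ is $\Psi(t)$. Also $\Psi(t)^2\le F_0t(1-t)$, with equality at $t=1/2$. It follows that $F_2^*\to\kappa_0F_0=F$.

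Write $|\cdot|$ for the Euclidean norm. The leading unit right singular vector $u$ of $\mathbf Z^{\rm sc}$ satisfies $|\mathbf Hu|/\|\mathbf H\|_{\rm op}\to1$. Up to sign, it is thus at distance $o(1)$ from $v/|v|$. Since $\sqrt\kappa=L^{-1/2}\sum_\ell|u_\ell|$ is $1$-Lipschitz in $u$, we get $\kappa\to\kappa_0$.

As $\kappa_0$ runs over $[F,1]$, the limit of $\lambda_1$ runs over $[F,\Phi(F)]$. With Theorem 1, this identifies the closure. ∎

**Proof of the Corollary.** Every two-group labelling satisfies

$$\lambda_1\le F(\mathcal P)+\varrho(\mathcal P)\le\lambda_1+\lambda_2.\tag{8}$$

The left inequality follows from $|\mathbf Z^{\rm sc}u|^2=|\Pi\mathbf Z^{\rm sc}u|^2+|(I-\Pi)\mathbf Z^{\rm sc}u|^2$. The right one is Ky Fan's principle, applied to $e_S$ and a leading residual eigenvector.

(a) The maximum of $\Phi(F)-F$ is $1/(2e)$, attained at $F=1/e$. Take this value and $\kappa_0=1$ in Theorem 2. By (8), the residual eigenvalue of the best labelling tends to $1/(2e)<1/e$, so separation holds.

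(b) The tangent to $\Phi$ at $e^{-2}$ gives $\Phi(F)\le(e^{-2}+3F)/2$. By Theorem 1, the best split satisfies

$$2F\ge(4\lambda_1-2e^{-2})/3>\lambda_1+\lambda_2,$$

and (8) gives $\varrho<F$. Conversely, if $\lambda<2e^{-2}=\Phi(e^{-2})$, then $F=\Phi^{-1}(\lambda)$ satisfies $\lambda>2F$. In Theorem 2 with $\kappa_0=1$, we have $\lambda_1>2F_2^*$ with probability tending to one. Then (8) excludes separation for every two-group labelling. ∎

**Lower bound for $K$ groups.** The next lemma adapts to several eigenvectors the geometric discretization used in Refs. [12, 13, 18].

**Lemma 3.** *If $\lambda_m\ge\beta>0$, then*

$$F_K^*\ge\frac{m\beta}4\min\left\{1,\frac{K-1}{120^m\log(e/\beta)}\right\}.$$

*Proof.* Every column satisfies $|z_i|\le(P(1-P))^{-1/2}$ and $n^{-1}\sum_j|z_j|\le2\sqrt{P(1-P)}$. Hence

$$n^{-1}\sum_j|G(i,j)|\le2\quad\text{for all }i.\tag{9}$$

Let $f_1,\dots,f_m$ be orthonormal leading eigenvectors, and put $U(i)=(f_1(i),\dots,f_m(i))$. By the volume bound for coverings, each shell $\{2^j\le|u|<2^{j+1}\}$ of $\mathbb R^m$ divides into at most $17^m$ cells, each contained in a ball of radius $2^j/4$. The origin is a further cell. Let $\Pi$ average over individuals in the same cell, and set $V=\Pi U$. Then

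$$\sum_k\|f_k-V_k\|^2\le m/16,\qquad|V(i)|\le\tfrac32|U(i)|.$$

Write $Q(V)=\sum_k\langle V_k,GV_k\rangle$. Since $\langle V_k,f_k\rangle=\|V_k\|^2$ and $\sum_k\|V_k\|^2\ge15m/16$, we have

$$Q(V)\ge\beta\sum_k\|V_k\|^4\ge\tfrac78m\beta.$$

Let $D=\lceil\log_2(48/\beta)\rceil\le7\log(e/\beta)$. For each integer $b$, call $\{i:2^{bD}\le|U(i)|<2^{(b+1)D}\}$ the $b$th band. Let $\Pi_b$ be $\Pi$ followed by restriction to this band. These are mutually orthogonal projections, and $V=\sum_b\Pi_bU$.

Individuals in distinct bands of equal parity satisfy

$$|V(i)||V(j)|\le\tfrac94\,2^{-D}\big(|U(i)|^2+|U(j)|^2\big).$$

By (9), all such pairs contribute at most $9m2^{-D}\le3m\beta/16$ to $Q(V_{\rm even})+Q(V_{\rm odd})$, where the subscripts denote restriction to the even and odd bands. This sum is at least $Q(V)/2$. Therefore

$$\sum_bQ(\Pi_bU)\ge\tfrac7{16}m\beta-\tfrac3{16}m\beta=m\beta/4.$$

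By Ky Fan's principle, the $m$ largest eigenvalues of the block diagonal operator $\sum_b\Pi_bG\Pi_b$ sum to at least $m\beta/4$. They come from at most $m$ blocks, whose traces consequently sum to at least $m\beta/4$.

These bands contain at most $mD17^m\le120^m\log(e/\beta)$ cells. Their total trace is the sum, over these cells $S$, of the nonnegative terms $\langle1_S,G1_S\rangle/\|1_S\|^2$. Keep the $K-1$ cells with the largest terms, or all of them if there are fewer, and pool the other individuals. Equation (1) gives the result. ∎

**Proof of Theorem 3(a).** Put $d=K-1$, $\Lambda=\lambda_1+\dots+\lambda_d$, $\beta=\Lambda/(2d)$ and $x=d/\log(e/\beta)\le d$. We first show that

$$F_K^*\ge\beta\log(1+x)/480.\tag{10}$$

If $x\le120$, this follows from Lemma 3 with $m=1$. Otherwise, let $m=\lfloor\log_{120}x\rfloor$, so that $\log(1+x)\le10m$ and $d\ge120^m\ge m^2$.

If $\lambda_m\ge\beta$, Lemma 3 gives $F_K^*\ge m\beta/4$. If $\lambda_m<\beta$, then $2d\beta=\Lambda\le m\lambda_1+d\beta$, so $\lambda_1\ge m\beta$. Lemma 3, with $(1,m\beta)$ in place of $(m,\beta)$, again gives $F_K^*\ge m\beta/4$. This proves (10).

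Now let $y=K/\log(e/\Lambda)\le K$. Using $d\ge K/2$ and $\log(2d)\le\sqrt{2d}$, we get

$$\frac1x=\frac{\log(e/\Lambda)+\log(2d)}d\le\frac2y+\frac2{\sqrt y}.$$

Thus $x\ge\min(y,\sqrt y)/4$, and $\log(1+x)\ge\frac18\log(1+y)$. We may take $c_1=1/7680$. ∎

**Proof of Theorem 3(b).** Put $d=K-1$ and $J=1+\lfloor\log_4(1/\Lambda)\rfloor$. For $0\le j<J$, let $\pi_j=\Lambda4^j/J\le1/J$. For each level $j$ and each $\omega\in\{-1,1\}^d$, give $\lfloor n\pi_j2^{-d}\rfloor$ individuals the position $\xi=2^{-j}\omega$. The others have position $0$.

Take $L=dn$ loci in $d$ equal classes, with $H_{i\ell}=\xi_{ik}$ when $\ell$ is in class $k$. The coordinates of $\xi$ are centered and orthogonal, and their mean squares tend to $\sum_j\pi_j4^{-j}=\Lambda$. Lemma 2 gives the claimed eigenvalues. It also reduces the problem to bounding

$$F_{\mathbf H}(\mathcal P)=\frac1d\sum_{S\in\mathcal P}\frac{|n^{-1}\sum_{i\in S}\xi_i|^2}{t_S},\tag{11}$$

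where $t_S$ is the proportion of the sample in $S$.

Fix $S$, and let $\pi_j\alpha_j$ be the proportion of the sample that lies in $S$ and at level $j$. If $\alpha_j>0$, the distribution of $\omega$ among these individuals has density at most $1/\alpha_j$ relative to the uniform distribution. Let $\bar\omega$ be its mean. Jensen's inequality for $e^{\bar\omega\cdot\omega}$, together with $\cosh u\le e^{u^2/2}$, gives $e^{|\bar\omega|^2}\le e^{|\bar\omega|^2/2}/\alpha_j$. This is the classical level-one inequality $|\bar\omega|^2\le2\log(1/\alpha_j)$. Hence

$$\Big|n^{-1}\sum_{i\in S}\xi_i\Big|\le\sqrt{2\Lambda/J}\,\sum_j\sqrt{\pi_j}\,\alpha_j\sqrt{\log(e/\alpha_j)}.\tag{12}$$

Let $\alpha_S=\max_j\alpha_j$. Groups with $\alpha_S=0$ contribute nothing. Otherwise put $u_j=\pi_j\alpha_S/t_S$, so that $\alpha_j\le\alpha_S\min(1,1/u_j)$. The function $\alpha\sqrt{\log(e/\alpha)}$ increases on $(0,1]$. The $j$th term of the sum in (12) is therefore at most

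$$\sqrt{t_S\alpha_S\log(e/\alpha_S)}\times\begin{cases}\sqrt{u_j},&u_j\le1,\\ \sqrt{(1+\log u_j)/u_j},&u_j>1.\end{cases}$$

The $u_j$ are geometric with ratio $4$. The factors of the first kind sum to at most $2$, and those of the second kind to at most $\sum_{i\ge0}2^{-i}\sqrt{1+i\log4}<4$. By (11),

$$F_{\mathbf H}(\mathcal P)\le\frac{72\Lambda}{dJ}\sum_S\alpha_S\log(e/\alpha_S).$$

Each $\alpha_S$ is at most $1$, and for each level the $\alpha_j$ sum to at most $1$ over the groups. Thus $\sum_S\alpha_S\le A$, where $A=\min(J,K)$. The function $\alpha\log(e/\alpha)$ is increasing and concave on $[0,1]$, so

$$\sum_S\alpha_S\log(e/\alpha_S)\le A\log(eK/A)\le2J\log(1+K/J).$$

Finally, $J\ge\frac13\log(e/\Lambda)$ and $d\ge K/2$ give $F_{\mathbf H}(\mathcal P)\le864\,B(K,\Lambda)$. Choosing realizations in the event of Lemma 2 proves the claim with $c_2=864$. ∎

## Tables

**Table 1. Upper bounds on $\lambda_1$ given the best two-group $F_{ST}$.**

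| $F_2^*$ | From Peyre's inequality [14] | Theorem 1 (optimal) |
|---|---|---|
| 1% | 5.61% | 3.30% |
| 5% | 19.98% | 12.49% |
| 10% | 33.03% | 21.51% |
| 50% | 84.66% | 67.33% |
| 90% | 99.48% | 94.74% |
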